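# ONLINE LINEAR PROGRAMMING WITH NEARLY BASIC SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the geometric-mean criterion, the aggregating algorithm has logarithmic regret on a sequence of linear programs, but its solutions are interior. We determine the optimal regret when both the decisions and the benchmark are confined to given faces of the feasible set. Its order is always $1$, $\ln T$, $T^{1/3}$, $T^{1/2}$ or $T$, and simple geometric conditions decide which. In the $T^{1/3}$ regime, we find the sharp dependence on the dimension for the cube and nearly matching leading constants for the cross-polytope.

**Keywords:** Linear programming; on-line learning; aggregating algorithm; basic solutions; neighborly polytopes.

## 1. Introduction.

Users of linear programming usually want *basic* solutions. A basic solution uses few cutting patterns, routes or assets, and is therefore easy to carry out. When a vertex is too restrictive, one can permit a few *superbasic* variables [11], that is, nonbasic variables that are away from their bounds. A solution with at most $j$ superbasic variables is a point on a $j$-dimensional face of the feasible set.

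Levina, Levin, McGill and Nediak [10] study a linear program that is solved $T$ times, with each objective revealed only after the decision. They measure performance by the geometric mean of the objective values, and show that Vovk's Aggregating Algorithm (AA) [17] has regret $O(\ln T)$. They contrast this with the $O(\sqrt T)$ bound for the additive criterion obtained by the method of [7], which plays vertices. They also discuss using only the vertices as the pool of strategies. With either pool, however, the AA returns an interior point. We ask how many superbasic variables the fast rate requires, and what can be achieved with fewer.

Take the best vertex in hindsight as the benchmark. With basic solutions, the optimal regret has order $\sqrt T$. With $j\ge1$ superbasic variables, it is bounded if every two vertices lie on a common $j$-dimensional face. Otherwise its order is exactly $T^{1/3}$. This is a special case of our main theorem, which classifies all choices of allowed faces and benchmark faces of any polytope.

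The closest prior work concerns the simplex. Ito et al. [6] obtain bounds of order $\sqrt T$ for portfolios that obey the same cardinality constraint as their benchmark. Saad and Blanchard [13] show that the midpoint of two randomly drawn experts has bounded regret against the best single expert; two-point mixtures were used earlier in statistical aggregation [1]. For unrestricted decisions in a convex set, logarithmic bounds are given in [3, 4]. To our knowledge, the regime between these extremes has not been identified, even for the simplex. For example, an investor who holds three assets out of four and competes with the best rebalanced pair has optimal regret of order $T^{1/3}$.

Our upper bounds use the two independent draws of [13], together with an approximate form of mixability of the kind studied in [15]. The new step is a substitute for the midpoint when the midpoint is forbidden. Our lower bounds begin with the familiar device of two tied optima in a nonconvex class [9], and then control how much the neighboring faces can improve on them. For the leading constant we use a potential that solves a partial differential equation, as in [8]. Here the equation turns out to be the porous medium equation.

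Section 2 describes the game and the algorithm. Section 3 gives the classification and its two quantitative refinements. All proofs are in the Appendix.

## 2. Problem Description.

A *Decision Maker* (DM) faces the linear programs
$$\max\{c_t(x):\ x\in X\},\qquad t=1,\dots,T,$$
where $X$ is a polytope of dimension $d\ge1$ and $T$ is known. We identify the affine hull of $X$ with $\mathbb R^d$ and allow a constant term in the objective. Fix $\rho>1$. *Reality* selects the objectives from
$$\Omega=\{c\text{ affine}:\ 0<\max_X c\le\rho\min_X c\}.$$
Rescaling an objective will not affect the regret, so we may assume $1\le c\le\rho$ on $X$ when convenient. Put $a=(\rho-1)/(\rho+1)$. Every affine $c$ with $|c-1|\le a$ on $X$ belongs to $\Omega$.

The game is specified by two nonempty unions of closed faces of $X$, where $X$ itself counts as a face. They are the *pool* $\Theta$ of fixed solutions and the *decision set* $D$.

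**Protocol:**

FOR $t=1,\dots,T$:

- DM announces a probability distribution on $D$.
- Reality selects $c_t\in\Omega$.
- The solution $x_t$ is drawn from DM's distribution, and both players observe $x_t$ and $c_t$.

As in [10], let $G_T(DM)=(\prod_t c_t(x_t))^{1/T}$ and $G_T(\theta)=(\prod_t c_t(\theta))^{1/T}$. The *minimax regret* is
$$R_T=\inf_{\rm DM}\ \sup_{\rm Reality}\ \mathsf E\left[\max_{\theta\in\Theta}\ T\ln\frac{G_T(\theta)}{G_T(DM)}\right].$$
Let $X_i$ be the union of the $i$-dimensional faces. We write $R_T(i,j)$ for the case $\Theta=X_i$, $D=X_j$.

The hidden draw and the bound $\rho$ are absent from [10], where $D=X$. Both are needed if $D\ne X$ and the pool contains the vertices. If Reality saw $x_t$, it could use $1$ plus a small multiple of the slack of a facet containing $x_t$, and the regret would be linear. Without $\rho$, it could use $\epsilon$ plus the slack of a facet of positive probability, and the regret would be unbounded as $\epsilon\to0$.

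For $u\in D$, let $C(u)$ be the convex cone generated by the sets $F-u$, where $F$ ranges over the faces with $u\in F\subseteq D$. It consists of the directions in which DM can leave $u$ *on average*. When $\Theta\subseteq D$, consider the *segment condition*
$$[u,v]\subseteq D\quad\text{for all }u,v\in\Theta,\tag{1}$$
and the *cone condition*
$$v-u\in C(u)\ \text{ or }\ u-v\in C(v)\quad\text{for all }u,v\in\Theta.\tag{2}$$
A face that meets the open segment $(u,v)$ contains $[u,v]$. Hence (1) implies (2), pair by pair.

The following informal calculation shows where the exponent $1/3$ comes from.

**Example 1.** Let $X=\{(s,y):|s|+|y|\le1\}$, let $\Theta$ be its vertices, and let $D$ be its boundary. Reality uses $c=1\pm\sigma s\pm ay$ with independent fair signs and small $\sigma$. The vertices $(\pm1,0)$ tie in expectation, and the luckier one gains order $\sigma\sqrt T$. Their midpoint would gain order $\sigma^2$ per stage, but it is forbidden. A step $\varepsilon$ along an edge gains about $\sigma^2\varepsilon-a^2\varepsilon^2/2$ per stage, which is at most of order $\sigma^4$. Maximizing $\sigma\sqrt T-\sigma^4T$ gives order $T^{1/3}$.

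Our algorithm replaces the averaging step of the AA by a randomized one. We say that a random point $Z$ *merges* $u$ and $v$ with parameters $(\eta,\delta)$ if, for all $c\in\Omega$,
$$\mathsf E\ln c(Z)\ \ge\ \frac{\ln c(u)+\ln c(v)}2+\frac\eta2\left(\ln\frac{c(v)}{c(u)}\right)^2-\delta.\tag{3}$$
An *$(\eta,\delta)$-rule* provides such a point $Z(u,v)\in D$ for every pair $u,v\in\Theta$.

Write $\Theta$ as a union of $N$ simplices. On each simplex we run the AA with learning rate $1$ and the Dirichlet$(\frac12,\dots,\frac12)$ prior. Its recommendation is the mean of that prior reweighted by the product of the past objectives. DM samples two of the $N$ recommendations and merges them, as shown in Figure 1. The number $N$ may be exponential in $d$, and we make no claim of computational efficiency.

> **Inputs:** an $(\eta,\delta)$-rule $Z$; initial weights $P_0(k)=1$, $k=1,\dots,N$
>
> FOR $t=1,\dots,T$
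>
> - **Recommendations:** obtain $\xi_t(k)$ from the AA on simplex $k$
> - **Decision:** draw $k,k'$ independently with probabilities proportional to $P_{t-1}$, and play $x_t=Z(\xi_t(k),\xi_t(k'))$
> - **Update:** observe $c_t$ and set $P_t(k)=c_t(\xi_t(k))^\eta P_{t-1}(k)$ for all $k$
>
> END FOR

**Figure 1.** Aggregation in pairs

## 3. Analysis for the case of "nearly basic" decisions.

We begin with two lemmas that supply rules. The first shows that a short random step from $u$ can replace the midpoint, provided that it points toward $v$ on average.

**Lemma 1.** *Let $u,v\in X$.*

*(i) The midpoint merges $u$ and $v$ with parameters $(1/(4\rho),0)$.*

*(ii) Let $0<\varepsilon\le1/2$, and let $Y$ be a random point of $X$ such that, for every affine $c$ with $1\le c\le\rho$ on $X$,*
$$\big|\mathsf E\,c(Y)-c(u+\varepsilon(v-u))\big|+\mathsf E\,(c(Y)-c(u))^2\le\delta.\tag{4}$$
*Let $Z=Y$ with probability $1/(2-2\varepsilon)$, and $Z=v$ otherwise. Then $Z$ merges $u$ and $v$ with parameters $(\varepsilon/(2\rho),\delta)$.*

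Condition (2) provides such a step for each fixed pair. However, the feasible step length may vanish as $u$ approaches the boundary of its face. The next lemma gives the uniformity that we need.

**Lemma 2.** *Suppose that $\Theta\subseteq D$ and (2) holds. There are $K,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every pair in $\Theta$ can be ordered as $(u,v)$ so that some random $Y\in D$ satisfies (4) with $\delta=K\varepsilon^2$.*

Let $p$ be the largest dimension of a face contained in $\Theta$.

**Proposition 1.** *Given an $(\eta,\delta)$-rule with $0<\eta\le1/\ln\rho$, the algorithm of Figure 1 has expected regret at most*
$$\frac p2\ln(T+1)+\ln2+\frac{\ln N}\eta+T\delta.$$

We write $\asymp$ for equality up to positive constant factors.

**Theorem 1.** *Let $\Theta$ and $D$ be nonempty unions of faces of $X$. The following hold, with constants depending on $X,\Theta,D$ and $\rho$.*

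- *(a) If (1) holds, then $R_T=\frac p2\ln T+O(1)$.*
- *(b) If $\Theta\subseteq D$, (2) holds and (1) fails, then $R_T\asymp T^{1/3}$.*
- *(c) If $\Theta\subseteq D$ and (2) fails, then $R_T\asymp T^{1/2}$.*
- *(d) If $\Theta\not\subseteq D$, then $R_T\asymp T$.*

To apply this to superbasic variables, let $J_i$ be the least $j$ such that every two $i$-dimensional faces lie in a common $j$-dimensional face.

**Corollary 1.** *For $0\le i<d$ and $i\le j\le d$,*
$$R_T(i,j)\ \begin{cases}\ \asymp T^{1/2},& j=i,\\ \ \asymp T^{1/3},& i<j<J_i,\\ \ =\frac i2\ln T+O(1),& j\ge J_i.\end{cases}$$

Thus the first extra variable always improves the exponent, and further ones leave it unchanged until $j$ reaches $J_i$. Solutions on edges have bounded regret against the best vertex exactly when $X$ is 2-neighborly, that is, when every two vertices are adjacent.

For portfolios, suppose that the benchmark holds $r<n$ of $n$ assets and DM holds $s$. The regret has order $\sqrt T$ for $s=r$ and order $T^{1/3}$ for $r<s<\min(2r,n)$. For $s\ge\min(2r,n)$ it is $\frac{r-1}2\ln T+O(1)$.

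Next we consider the dependence on the dimension. Part (a) below includes the assignment and unit-capacity flow polytopes.

**Theorem 2.** *Let $T\ge d$. The following hold, with constants depending only on $\rho$.*

*(a) If $X=\{x\in[0,1]^n:Ax=b\}$ has dimension $d$ and integral vertices, then*
$$R_T(0,1)=O\big(\min\{\sqrt{dT},\ dT^{1/3}\}\big).$$

*(b) There is an absolute constant $\alpha_0>0$ such that, for $X=[0,1]^d$ and $1\le j\le\alpha_0d$,*
$$R_T(0,j)\asymp\min\{\sqrt{dT},\ d\,(T/j)^{1/3}\}.$$

In particular, (a) is sharp. On the cube, $j$ fractional variables begin to improve the order of the regret at $T\asymp d^3/j^2$.

Finally, we return to Example 1 and its analogues in higher dimensions.

**Theorem 3.** *Let $X=\{x\in\mathbb R^d:\|x\|_1\le1\}$, $1\le j<d$, and $\kappa=\frac3{16}(18a^2/j)^{1/3}$. Then*
$$\kappa\ \le\ \liminf_{T\to\infty}\frac{R_T(0,j)}{T^{1/3}}\ \le\ \limsup_{T\to\infty}\frac{R_T(0,j)}{T^{1/3}}\ \le\ \rho^{2/9}\kappa.$$

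These bounds do not depend on $d$. Their ratio tends to $1$ as $\rho\to1$, and is about $1.02$ for $\rho=1.1$. Both come from Barenblatt's solution of the porous medium equation $w_\tau=\lambda(w^2)_{zz}$ (see [16]), whose support grows as $\tau^{1/3}$.

## Appendix: Proofs.

Throughout, $K$ denotes a constant whose value may change, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, random signs and indices are uniform and independent.

We use three facts. First, Jensen's inequality gives, for $|x|\le\ln\rho$,
$$e^x-1-x=x^2\int_0^1(1-t)e^{tx}\,dt\ \ge\ \tfrac12x^2e^{x/3}\ \ge\ \tfrac12\rho^{-1/3}x^2.\tag{5}$$
Second, let $W$ be a sum of independent symmetric $\{0,\pm1\}$-valued variables with $\mathsf EW^2=\mu\ge1/2$. Then $\mathsf EW^4\le\mu+3\mu^2\le5\mu^2$, so Hölder's inequality gives
$$\mathsf E|W|\ge(\mathsf EW^2)^{3/2}(\mathsf EW^4)^{-1/2}\ge\sqrt{\mu/5}.\tag{6}$$
Third, we use Hoffman's bound [5]. For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.

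### Proof of Lemma 1.

Let $\Delta=\ln(c(v)/c(u))$, so that $|\Delta|\le\ln\rho$.

(i) At the midpoint, $\ln c$ exceeds the average of its endpoint values by $\ln\cosh(\Delta/2)$. On $[-\frac12\ln\rho,\frac12\ln\rho]$ we have $(\ln\cosh)''\ge1/\rho$. The excess is therefore at least $\Delta^2/(8\rho)$.

(ii) Normalize $1\le c\le\rho$. Since $\ln''\ge-1$ on $[1,\rho]$, Taylor's formula and (4) give
$$\mathsf E\ln c(Y)\ge\ln c(u)+\varepsilon(e^\Delta-1)-\delta.$$
Put $\pi=1/(2-2\varepsilon)\in[\frac12,1]$, so that $1-\pi+\pi\varepsilon=\frac12$. Then
$$\mathsf E\ln c(Z)\ge\ln c(u)+\tfrac12\Delta+\pi\varepsilon(e^\Delta-1-\Delta)-\delta.$$
By (5), the third term is at least $\varepsilon\Delta^2/(4\rho)$. ∎

### Proof of Lemma 2.

Write $X=\{x:s_i(x)\ge0,\ i=1,\dots,m\}$ with 1-Lipschitz affine slacks $s_i$. We first fix some constants.

By Hoffman's bound and compactness, there are $H,h_0>0$ with the following property. If $x\in X$ and $s_i(x)\le h\le h_0$ for all $i$ in a set $I$, then some point of $X$ within distance $Hh$ of $x$ has $s_i=0$ for all $i\in I$.

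For $x\in D$, the cone $C(x)$ depends only on the constraints active at $x$. It is generated by finitely many unit vectors $e$, each in the tangent cone at $x$ of some face contained in $D$. For such $e$,
$$x+te\in D\quad\text{whenever }0\le t\le\min\{s_i(x):s_i(x)>0\}.\tag{7}$$
There are finitely many such cones, and each has finitely many linearly independent sets of generators. By Carathéodory's theorem, there is therefore a single $L$ such that every $w\in C(x)$ can be written as $\sum\lambda_ee$ with $\lambda_e\ge0$ and $\sum\lambda_e\le L|w|$.

Put $M=2+H+L(H+\operatorname{diam}X)$ and $\varepsilon_0=\min(\frac12,h_0M^{-2m})$. Let $u,v\in\Theta$. One of the $2m+1$ intervals $(\varepsilon M^k,\varepsilon M^{k+1}]$, $0\le k\le2m$, contains none of the $2m$ slacks of $u$ and $v$. Call it $(h,Mh]$. Then $\varepsilon\le h\le M^{2m}\varepsilon\le h_0$.

Choose $u'\in X$ within distance $Hh$ of $u$ such that $s_i(u')=0$ whenever $s_i(u)\le h$. The other slacks of $u'$ exceed $(M-H)h$. The point $u'$ lies in the smallest face containing $u$, so $u'\in\Theta$ and $u-u'\in C(u')$. Choose $v'$ in the same way. By (2), after exchanging $u$ and $v$ if necessary, $v'-u'\in C(u')$. Hence
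$$w=(u-u')+\varepsilon(v'-u')\in C(u'),\qquad|w|\le(H+\operatorname{diam}X)h.$$

Write $w=\sum\lambda_ee$ with $t=\sum\lambda_e\le L|w|\le(M-H)h$. Let $Y=u'+te$ with probability $\lambda_e/t$, or $Y=u'$ if $t=0$. By (7), $Y\in D$. Moreover, $\mathsf EY=u+\varepsilon(v'-u')$, so
$$|Y-u|\le Mh,\qquad|\mathsf EY-u-\varepsilon(v-u)|\le2Hh\varepsilon.$$
The affine functions with $1\le c\le\rho$ on $X$ are uniformly Lipschitz, and (4) follows. ∎

### Proof of Proposition 1.

Cover and Ordentlich [3] prove that, with $k+1$ assets, the best constant rebalanced portfolio earns at most $2(T+1)^{k/2}$ times the wealth of the Dirichlet$(\frac12,\dots,\frac12)$ mixture, on every sequence of returns. Apply this with the vertices of each simplex as assets. With $g_t(k)=\ln c_t(\xi_t(k))$, we obtain
$$\max_k\sum_tg_t(k)\ge\max_{\theta\in\Theta}\sum_t\ln c_t(\theta)-\frac p2\ln(T+1)-\ln2.$$

Let $P$ be the normalization of $P_{t-1}$. Averaging (3) over the two independent draws gives, conditionally on the past and on $c_t$,
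$$\mathsf E\ln c_t(x_t)\ \ge\ \mathsf E_Pg_t+\eta\operatorname{Var}_Pg_t-\delta\ \ge\ \eta^{-1}\ln\mathsf E_Pe^{\eta g_t}-\delta.$$
The last step applies $e^x\le1+x+x^2$, valid for $|x|\le1$, to $x=\eta(g_t-\mathsf E_Pg_t)$. The logarithms on the right telescope, and their sum is at least $\max_k\sum_tg_t(k)-\eta^{-1}\ln N$. ∎

### Proof of Theorem 1.

*Upper bounds.* We apply Proposition 1. In case (a), use Lemma 1(i). In case (b), use Lemmas 1(ii) and 2 with $\varepsilon=\varepsilon_0T^{-1/3}$. In case (c), a uniform choice between $u$ and $v$ is an $(\eta,\frac\eta2\ln^2\rho)$-rule, and we take $\eta=T^{-1/2}/\ln\rho$. In case (d), the regret is at most $T\ln\rho$.

*Lower bound in (a).* Constant objectives give $R_T\ge0$, which settles $p=0$. For $p\ge1$ we use the standard counting argument of universal coding (cf. [12]).

Choose affine coordinates with $[-1,1]^p\times\{0\}\subseteq\Theta$. For a small fixed $\gamma>0$, consider the $2p$ objectives $1\pm\gamma x_l$, $l\le p$. For each $x\in X$, the formula $\nu_x(c)=c(x)/(2p)$ defines a probability distribution on them.

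Suppose that DM guarantees regret $R$. Let $\bar x_t$ be its mean decision after a fixed sequence $c_1,\dots,c_{t-1}$. Then $q=\prod_t\nu_{\bar x_t}(c_t)$ is a probability distribution on sequences. Jensen's inequality gives $\nu_\theta^{\otimes T}\le e^Rq$ for all $\theta\in\Theta$.

Associate the vector $\pm(p/\gamma)e_l$ with the objective $1\pm\gamma x_l$. For $\theta$ in the cube, this vector has mean $\theta$ under $\nu_\theta$. By Chebyshev's inequality, its sample mean is within $K/\sqrt T$ of $\theta$ with probability at least $\frac12$. These events are disjoint as $\theta$ ranges over a grid of spacing $3K/\sqrt T$. Summing over the grid shows that $e^R$ is at least a constant times $T^{p/2}$.

In the remaining cases, Reality uses independent, identically distributed objectives. With $f(x)=\mathsf E\ln c(x)$,
$$R_T\ge\mathsf E\max_{\theta\in\Theta}\sum_t\ln c_t(\theta)-T\max_Df.\tag{8}$$

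*Lower bound in (d).* Take $u\in\Theta\setminus D$ and $c=1\pm\gamma(x-u)_l$, with random $l\le d$ and small $\gamma$. Then $f(u)=0$, while $f<0$ on the compact set $D$.

*A common construction for (b) and (c).* Let $u,v\in\Theta$ violate (1) in case (b), and (2) in case (c). In both cases the open segment $(u,v)$ misses $D$. Choose affine coordinates $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$ with $u=(-1,0)$ and $v=(1,0)$.

Let $\alpha,\beta\in\mathbb R^{d-1}$ be fixed vectors, to be chosen below. Reality uses each of the following forms with probability $\frac12$:
$$c=1\pm\sigma(s+\alpha^\top y)+\sigma^2\beta^\top y,\qquad\qquad c=1\pm\gamma y_l.$$
If $d=1$, the second form is replaced by $c=1$. These objectives belong to $\Omega$ for a small fixed $\gamma$ and all small $\sigma$. Define the concave function
$$Q(x)=1-(s+\alpha^\top y)^2+2\beta^\top y.$$
The first form contributes $\frac14\ln\big(1-\sigma^2+\sigma^2Q+\sigma^4(\beta^\top y)^2\big)$ to $f$. The second contributes at most $-\gamma^2|y|^2/(4d)$, and contributes zero when $y=0$. Thus $f(u)=f(v)$, and for all sufficiently small $\sigma$,
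$$f(x)-f(u)\le\sigma^2Q_+(x)-\gamma'|y|^2,\qquad\gamma'=\gamma^2/(8d),\tag{9}$$
where $Q_+=\max(Q,0)$.

The variable $\ln(c(v)/c(u))$ equals $0$ with probability $\frac12$, and $\pm2\operatorname{artanh}\sigma$ otherwise. Restricting the maximum in (8) to $\{u,v\}$ and using (6), we get
$$R_T\ge\sigma\sqrt{T/10}-T\big(\max_Df-f(u)\big).\tag{10}$$

*Lower bound in (b).* Take $\alpha=\beta=0$. For a face $F\subseteq D$, the polytope $F\cap\{0\le s\le1\}$ either misses the line $y=0$ or meets it only at $v$. By compactness or Hoffman's bound, respectively, $1-s\le K|y|$ on this polytope. The range $-1\le s\le0$ is symmetric. Hence $Q_+\le K|y|$ on $D$, and (9) gives $\max_Df-f(u)\le K\sigma^4$. Now let $\sigma$ in (10) be a small constant times $T^{-1/6}$.

*Lower bound in (c).* By Farkas' lemma, there is a linear functional $\varphi$ with $\varphi\le0$ on $C(u)$ and $\varphi(v-u)>0$. Likewise, there is $\psi$ with $\psi\le0$ on $C(v)$ and $\psi(u-v)>0$. Scale them so that their $s$-coefficients are $2$ and $-2$. Since
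$$\nabla Q(u)=(2,\ 2\beta+2\alpha),\qquad\nabla Q(v)=(-2,\ 2\beta-2\alpha),$$
we can choose $\alpha,\beta$ so that these gradients equal $\varphi$ and $\psi$.

Near $u$ we have $D\subseteq u+C(u)$, and similarly near $v$. Since $Q$ is concave and $Q(u)=Q(v)=0$, it follows that $Q\le0$ on $D$ in open neighborhoods of $u$ and $v$. The part of $D\cap\{Q\ge0\}$ outside these neighborhoods is compact. It misses the line $y=0$, because on that line $Q\ge0$ only on $[u,v]$. Therefore $Q_+\le K|y|^2$ on $D$.

For a small constant $\sigma$, (9) now gives $\max_Df\le f(u)$, and (10) completes the proof. ∎

### Proof of Corollary 1.

Taking $u$ and $v$ in the relative interiors of two $i$-dimensional faces shows that (1) holds exactly when $j\ge J_i$.

Suppose $j>i$, and let $F$ be the smallest face containing $u\in X_i$. Modulo the directions of $F$, the tangent cone of $X$ at $u$ is pointed. Its extreme rays correspond to faces of dimension $\dim F+1\le j$. Thus $C(u)$ is the whole tangent cone, and (2) holds.

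Suppose $j=i$, and take $u,v$ in the relative interiors of distinct $i$-dimensional faces $F,F'$. Then $u+C(u)=\operatorname{aff}F$, which does not contain $v$. The same holds with $u$ and $v$ exchanged, so (2) fails. ∎

### Proof of Theorem 2.

*Upper bounds.* Put $j=1$ in part (a). Some projection onto $d$ coordinates is injective on $X$, so there are $N\le2^d$ vertices. The uniform choice between $u$ and $v$, with $\eta=\sqrt{d/T}/\ln\rho$, gives regret $O(\sqrt{dT})$. It remains to treat $T\ge d^3/j^2$, where the other term is the minimum.

Set $\varepsilon=\frac12(j/T)^{1/3}\le j/(2d)$. We will verify (4) with $\delta=(\rho-1)^2\varepsilon^2d/j$. Lemma 1(ii) and Proposition 1 then give regret
$$O(d/\varepsilon+T\varepsilon^2d/j)=O(d(T/j)^{1/3}).$$
We may assume $u\ne v$. Reflect coordinates so that $u=0$, and put $c'=c-c(0)$.

In (a), Carathéodory's theorem gives $v=\sum_l\lambda_lw_l$, with $\lambda_l>0$ and at most $d$ vertices $w_l$ adjacent to $0$. These are nonzero 0–1 vectors, so $\lambda_l\le1$ and $L=\sum\lambda_l\le d$. Every partial sum lies coordinatewise between $0$ and $v$ and satisfies the equations, which are now homogeneous. It therefore belongs to $X$. Separating the terms according to the sign of $c'(w_l)$ gives $\sum\lambda_l|c'(w_l)|\le\rho-1$.

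Let $Y=\varepsilon Lw_l$ with probability $\lambda_l/L$. Then $Y\in X_1$, $\mathsf EY=\varepsilon v$, and
$$\mathsf E\,c'(Y)^2=\varepsilon^2L\sum\lambda_lc'(w_l)^2\le\varepsilon^2d(\rho-1)^2.$$

In (b), let $I$ be a random set of $j$ coordinates, and let $Y=(\varepsilon d/j)v_I$, where $v_I$ retains only those coordinates of $v$. Then $Y\in X_j$ and $\mathsf EY=\varepsilon v$. The coefficients of $c'$ have absolute sum at most $\rho-1$. Hence $\mathsf E\,c'(v_I)^2\le(\rho-1)^2j/d$, as required.

*Lower bound in (b).* Take $\alpha_0=2^{-30}$ and $B=512$. Note that $d\ge B$. We construct exponentially many tied vertices that no $j$-dimensional face can improve on by much.

Form eight groups of $\lceil d/B\rceil$ rows. In each of $d$ columns, place a $1$ in a random row of each group. If a given set of $k$ columns meets fewer than $6k$ rows, then at least $2k$ of its $8k$ choices repeat an earlier row. This has probability at most $2^{8k}(Bk/d)^{2k}$. The union bound over all sets of size $k\le\alpha_0d$ is at most
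$$\sum_{1\le k\le\alpha_0d}(2^{26}ek/d)^k\le\sum_{k\ge1}(e/16)^k<1.$$
Fix a matrix with no such set, and split its rows into rows with at most $B$ ones each. The resulting matrix $M$ has $m\le24d/B$ rows and eight ones per column. Every set of $k\le j$ columns still meets at least $6k$ rows.

On $\{0,1\}^d$, the vector $Mx$ takes at most $(B+1)^m\le2^{d/2}$ values. Hence, for some integral $b$, the set $\mathcal C=\{x\in\{0,1\}^d:Mx=b\}$ has at least $2^{d/2}$ elements.

Let $x\in X_j$, and let $z$ be $x$ minus a nearest vertex. Then $z$ has at most $j$ nonzero entries, each at most $\frac12$ in absolute value. We adapt the expander estimate of [2] to distances from the integers. Identify a row $r$ with its support. Since $(Mx-b)_r\equiv\sum_{i\in r}z_i\pmod1$,
$$|(Mx-b)_r|\ge2\max_{i\in r}|z_i|-\sum_{i\in r}|z_i|.$$
Applying the expansion property to $\{i:|z_i|>t\}$ and integrating over $t>0$ gives $\sum_r\max_{i\in r}|z_i|\ge6\|z\|_1$. Thus the sum of $|(Mx-b)_r|$ over the at most $8j$ rows meeting the support of $z$ is at least $4\|z\|_1$. By the Cauchy–Schwarz inequality,
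$$|Mx-b|^2\ge2\|z\|_1^2/j.$$

For $\sigma\le a$, let Reality use each of the forms
$$c=1\pm\sigma(2x_i-1),\qquad\qquad c=1\pm(a/B)(Mx-b)_r$$
with probability $\frac12$. On $\mathcal C$, the function $f=\mathsf E\ln c$ equals $f_0=\frac14\ln(1-\sigma^2)$. On $X_j$, using $m\le d$ and $1-(2x_i-1)^2\le4|z_i|$, we have
$$f(x)-f_0\le\frac{\sigma^2\|z\|_1}{d(1-a^2)}-\frac{a^2\|z\|_1^2}{2B^2dj}\le\frac{K\sigma^4j}d.$$

Let $W_i$ be the sum of the signs in the stages that use the first form with index $i$. Its variance is $T/(2d)\ge\frac12$. For $x\in\mathcal C$, the sum $\sum_t\ln c_t(x)$ consists of a term independent of $x$, with mean $Tf_0$, plus
$$\operatorname{artanh}(\sigma)\sum_i(2x_i-1)W_i.$$

Sauer's lemma [14] states that a subset of $\{0,1\}^d$ with more than $\sum_{i<k}\binom di$ elements realizes all patterns on some $k$ coordinates. Since $\sum_{i\le d/10}\binom di\le2^{0.47d}$, the set $\mathcal C$ realizes all patterns on a set $I$ of at least $d/10$ coordinates. Choose $x\in\mathcal C$, as a function of $(W_i)_{i\in I}$, to match their signs. The other coordinates contribute zero in expectation, by symmetry. Now (6) and (8) give
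$$R_T(0,j)\ge10^{-3/2}\sigma\sqrt{dT}-K\sigma^4jT/d.$$
Take $\sigma$ to be a small constant times $\min\{1,(d^3/(j^2T))^{1/6}\}$. ∎

### Proof of Theorem 3.

Up to scaling, $\Omega$ consists of the functions $1+\alpha^\top x$ with $\|\alpha\|_\infty\le a$. The set $X_j$ consists of the points with $\|x\|_1=1$ and at most $j+1$ nonzero coordinates. Let $S(x)$ denote the sum of $\ln c_t(x)$ over the stages played so far.

Put $\lambda=2a^2/j$ and $r=(9\lambda\tau)^{1/3}$, and define
$$w(\tau,z)=\frac3{4r}\Big(1-\frac{z^2}{r^2}\Big)_+,\qquad V(\tau,z)=\frac12\int|z-z'|\,w(\tau,z')\,dz'.$$
For $|z|\ge r$ we have $V=|z|/2$. For $|z|\le r$,
$$V=\frac{3r}{16}+\frac{3z^2}{8r}-\frac{z^4}{16r^3}.$$
Differentiating, with $dr/d\tau=3\lambda/r^2$, gives
$$V_{zz}=w,\qquad V_\tau=\lambda w^2,\qquad V(T,0)=\kappa T^{1/3}.\tag{11}$$
Also $w=O(\tau^{-1/3})$, and its Lipschitz constants in $z$ and $\tau$ are $O(\tau^{-2/3})$ and $O(\tau^{-4/3})$, respectively.

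*Lower bound.* Write $x=(s,y)$, where $s$ is the first coordinate, and let $z=S(e_1)-S(-e_1)$. With $\tau$ stages remaining, Reality uses $c=1+\zeta$, where
$$\zeta=\pm\sigma s+a\sum_l\pm y_l,\qquad\sigma^2=\lambda w(\tau,z).$$
This is admissible when $\tau$ exceeds a constant integer $\tau_0\ge1$. In the last $\tau_0$ stages, Reality uses $c=1$.

Since $\zeta$ is symmetric and $\mathsf E\zeta^{2k}\ge(\sigma s)^{2k}$,
$$\mathsf E\ln c(x)=-\sum_{k\ge1}\frac{\mathsf E\zeta^{2k}}{2k}\le\frac12\ln(1-\sigma^2s^2)-\frac{a^2|y|^2}2.$$
On $X_j$ we have $(1-s^2)/2\le\sqrt j\,|y|$. Indeed, if $s\ne0$, then $1-|s|=\|y\|_1\le\sqrt j\,|y|$. If $s=0$, then $1\le\sqrt{j+1}\,|y|$.

The average of $S(e_1)$ and $S(-e_1)$ changes by $\frac12\ln(1-\sigma^2)$. DM's expected logarithmic payoff exceeds this change by at most
$$\max_{t\ge0}\left(\frac{\sigma^2\sqrt j\,t}{1-\sigma^2}-\frac{a^2t^2}2\right)=\frac{\sigma^4}{\lambda(1-\sigma^2)^2}=\lambda w^2+O(1/\tau).$$
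Meanwhile, $z$ changes by $\Delta=\pm2\operatorname{artanh}\sigma$, where $\Delta^2=4\lambda w+O(\tau^{-2/3})$. By (11) and Taylor's formula,
$$\mathsf E\,V(\tau-1,z+\Delta)-V(\tau,z)=-\lambda w^2+\tfrac12w\Delta^2+O(1/\tau)=\lambda w^2+O(1/\tau).$$
At the end, the larger of $S(\pm e_1)$ exceeds their average by $|z|/2\ge V(\tau_0,z)-O(1)$. Summing over the stages gives $R_T(0,j)\ge V(T,0)-O(\ln T)$.

*Upper bound.* We construct a potential and a move for each coordinate axis, and then aggregate the axes.

Fix a small $\omega>0$; the constants below may depend on it. Define $\mu$ and $\Lambda$ by
$$(1-\omega)(\mu\rho^{-1/3}-\omega)=\rho^\omega,\qquad\Lambda=\lambda\mu^2\rho^{2\omega},$$
taking $\omega$ small enough that $\mu\omega\le\frac12$. From now on, $V$ and $w$ are defined with $\Lambda$ in place of $\lambda$.

Let $F(z)=1/(1+e^{-\omega z})$. Using convolution in $z$, put
$$U=V*F',\qquad q=\tfrac12+U_z=w*F,\qquad W=U_{zz}=w*F'.$$
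The relations $F'=\omega F(1-F)$ and $|F''|\le\omega F'$ give
$$W\le\omega\min(q,1-q),\qquad|\partial_z\ln W|\le\omega.\tag{12}$$
Jensen's inequality gives $U_\tau\ge\Lambda W^2$ and $U\ge|z|/2$. Also $W=O(\tau^{-1/3})$.

Let $\tau$ be one plus the number of remaining stages. For axis $l$, put $z_l=S(e_l)-S(-e_l)$ and
$$\Phi_l=\tfrac12\big(S(e_l)+S(-e_l)\big)+U(\tau,z_l).$$
Let $q_l,W_l$ be the values of $q,W$ at $(\tau,z_l)$. For the next objective $c=1+\alpha^\top x$, write
$$\Delta_l=\ln\frac{c(e_l)}{c(-e_l)},\qquad g_l=q_l\ln c(e_l)+(1-q_l)\ln c(-e_l).$$
By (12), $W$ changes by a factor of at most $\rho^\omega$ between $z_l$ and $z_l+\Delta_l$. Changing $z_l$ first and then $\tau$, we find that the increment of $\Phi_l$ is at most $b_l+O(1/\tau)$, where
$$b_l=g_l+\tfrac12\rho^\omega W_l\Delta_l^2-\lambda\mu^2W_l^2.\tag{13}$$

To define the move for axis $l$, put $\varepsilon=2\mu W_l$. By (12), $\varepsilon\le\frac12$ and $\varepsilon/2\le q_l\le1-\varepsilon/2$. We can therefore choose a random sign $s$ with
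$$\varepsilon/2+(1-\varepsilon)\Pr(s=1)=q_l.$$
Fix a set $I$ of $j$ other coordinates, and let
$$Y_l=(1-\varepsilon)se_l+\frac\varepsilon j\sum_{i\in I}\pm e_i\ \in X_j.$$
Write $c(Y_l)=c(se_l)(1+\zeta)$. Then $\zeta=O(\varepsilon)$ and $1+\zeta\ge1/\rho$. Moreover,
$$\mathsf E[\zeta\mid s]=\frac\varepsilon2(e^{-s\Delta_l}-1),\qquad\mathsf E[\zeta^2\mid s]\le\varepsilon^2\,\frac{\alpha_l^2+a^2/j}{(1+s\alpha_l)^2}=\varepsilon^2\Big(\frac{a^2}j+O(|\Delta_l|)\Big).$$
The choice of $s$ ensures that $\mathsf E[\ln c(se_l)-\frac\varepsilon2s\Delta_l]=g_l$. Expanding $\ln(1+\zeta)$ and using (5), we obtain
$$\mathsf E\ln c(Y_l)\ge g_l+\tfrac12\mu\rho^{-1/3}W_l\Delta_l^2-\lambda\mu^2W_l^2-O(W_l^2|\Delta_l|+W_l^3).$$
By the arithmetic–geometric mean inequality, the error term is at most $\frac\omega2W_l\Delta_l^2+O(1/\tau)$. The definition of $\mu$ now gives
$$(1-\omega)\,\mathsf E\ln c(Y_l)\ge b_l-\omega g_l-O(1/\tau).\tag{14}$$

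Finally, let $\eta=T^{-1/6}$, $\Psi=\eta^{-1}\ln\sum_le^{\eta\Phi_l}$, and $P(l)=e^{\eta(\Phi_l-\Psi)}$. DM acts as follows.

- With probability $1-\omega$, it draws $l$ from $P$ and plays $Y_l$.
- With probability $\omega$, it draws two independent vertices, each with axis $l$ distributed as $P$ and with positive sign with probability $q_l$. It plays their midpoint if the axes differ, and the first vertex otherwise.

Vertices on different axes are adjacent, so the second move is allowed. By Lemma 1(i) and Jensen's inequality, its expected logarithmic payoff is at least $\mathsf E_Pg+\operatorname{Var}_P(g)/(4\rho)$. Together with (14), this gives
$$\mathsf E\ln c(x_t)\ge\mathsf E_Pb+\frac\omega{4\rho}\operatorname{Var}_Pg-O(1/\tau).$$

The numbers $b_l$ are bounded, and $b_l-g_l=O(\tau^{-1/3})$ by (13). For large $T$, the estimate used in Proposition 1 therefore bounds the increment of $\Psi$ by
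$$\mathsf E_Pb+\eta\operatorname{Var}_Pb+O(1/\tau)\le\mathsf E_Pb+2\eta\operatorname{Var}_Pg+O(\eta\tau^{-2/3}+1/\tau).$$
Once $2\eta\le\omega/(4\rho)$, this exceeds DM's expected logarithmic payoff by at most $O(\eta\tau^{-2/3}+1/\tau)$. These errors sum to $O(T^{1/6})$.

The final value of $\Psi$ is at least the largest value of $S$ at a vertex. Its initial value is $V(T+1,0)+O(T^{1/6})$. Hence
$$R_T(0,j)\le\tfrac3{16}(9\Lambda T)^{1/3}+O(T^{1/6}).$$
Divide by $T^{1/3}$, let $T\to\infty$, and then let $\omega\to0$, so that $\Lambda\to\rho^{2/3}\lambda$. ∎
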